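# Why Greedy Sampling Explores: A Short Proof of Eluder-Dimension-Free Regret for KL-Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hong and Wang (2026) proved that greedy sampling over a class of $N$ reward functions has KL-regularized regret $O(\eta e^{2\eta}\log T\log(NT/\delta))$ with probability at least $1-\delta$. We give a short proof of this theorem from Taylor's bound for the scalar exponential and one nonnegative supermartingale. The proof does not differentiate or interpolate Gibbs policies, and it uses neither Freedman's inequality nor a uniform prediction-error bound. It also improves $\log(NT/\delta)$ to $\log(N/\delta)$ and covers all horizons at once. The same argument applies to preference feedback, where it lowers the factor $e^{3\eta}$ for general preferences to $e^{5\eta/2}$.

## 1 Introduction

In a KL-regularized contextual bandit, the learner earns reward and pays for its divergence from a reference policy. This is a standard model of reinforcement learning (RL) from human feedback. Its simplest algorithm is *greedy sampling*: fit a model to the data, and play the policy that would be optimal if the fit were exact.

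Logarithmic regret was obtained through optimism by Zhao et al. (2025) under reward feedback (RF), and through greedy sampling by Wu et al. (2025) under preference feedback (PF). Both bounds scale with an eluder dimension. Wang, Hong and Wang (2026), hereafter WHW, removed this factor for greedy sampling.

The main theorem of WHW rests on two lemmas. The first differentiates the regret along a path of Gibbs policies and bounds it by a squared error under an intermediate policy. The second uses Freedman's inequality to bound the squared error under the past policies. A change of measure then links the two. We ask:

> *Can one show directly that a model with large regret soon stops being the best fit?*

One can. Weight each candidate by the exponential of a negative multiple of its excess loss. In every round this weight shrinks in expectation at a rate proportional to the candidate's own regret, whichever Gibbs policy collects the data. The selected candidate always has weight at least one, so its regret in round $t$ is $O(1/t)$. Our contributions are the following.

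- We prove the main theorem of WHW (their Theorem 1) in about a page, for the same algorithm under the same assumptions. The resulting bound is uniform in time and grows as $\log T$ instead of $\log^2T$.
- With the same two lemmas we prove their dimension-independent bounds for the general preference (GP) and Bradley–Terry (BT) models, with a smaller exponent in the GP case.

WHW also give eluder-dimension-dependent bounds for greedy and optimistic algorithms. Those are separate results, which we do not revisit.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the main theorem and its complete proof. Section 5 treats PF, with proofs in the Appendix.

## 2 Related Work

**Contextual Bandits and Fast Rates.** The eluder dimension is due to Russo and Van Roy (2013). The two moment estimates for the excess squared loss in our Step 2 are those of Agarwal et al. (2012), which WHW also use. Analyzing an empirical risk minimizer through its exponentiated excess loss is a classical method, as is the use of square-root likelihood ratios; see Zhang (2006, 2023) and van Erven et al. (2015). Our condition (7) is a sequential relative of the central condition of van Erven et al. and of the $(\eta,c)$-central condition of Wu et al. (2022), with the regret of a policy in place of the excess risk. We claim no novelty for this method.

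**KL-Regularized Bandits and RL.** WHW is the closest work. Their regret decomposition goes back to the mean-value argument of Zhao et al. (2024), and Hong et al. (2026, Lemma B.2) use an integral form of that argument. Liu (2026, Lemma A.4) gives a Bennett-type bound on the divergence between Gibbs policies. Our Lemma 1 also linearizes a logarithm, as in the usual proof of Bennett's inequality; Section 4 explains the difference.

Wu et al. (2025) observed that greedy sampling explores because Gibbs policies stay within a factor $e^{\eta}$ of the reference policy. Kang (2026) combines this fact with loss gaps under the reference policy to bound a different, temperature-zero regret under a margin condition. Quadratic bounds on the duality gap of regularized preference games appear in Wu et al. (2025), Lee et al. (2026) and WHW.

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal X$ be a context space with distribution $d$, let $\mathcal A$ be a finite action set, let $\pi_{\rm ref}$ be a reference policy with full support, and let $\eta>0$. At a fixed context, $\mathbb E_{\pi}$ averages over $a\sim\pi(\cdot\mid x)$, and $\mathbb E_{\rm ref}:=\mathbb E_{\pi_{\rm ref}}$. For a function $g$ of a context and one or two actions, $\|g\|^2$ is the mean of $g^2$ when $x\sim d$ and the actions are drawn independently from $\pi_{\rm ref}(\cdot\mid x)$.

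For a finite class $\mathcal F$ and $\delta\in(0,1)$, write $N_{\mathcal F}:=|\mathcal F|$ and
$$
\Lambda_T(\mathcal F,\delta):=1+(1+\log T)\log\frac{N_{\mathcal F}}{\delta}.
$$
For $T\ge2$ we have $\Lambda_T(\mathcal F,\delta)\le\frac52\log T\,\log(N_{\mathcal F}T/\delta)$, because $1\le(1+\log T)\log T$ and $1+\log T\le\frac52\log T$.

We use Taylor's theorem in the form
$$
e^v-e^u-e^u(v-u)\le\tfrac12e^{\max\{u,v\}}(v-u)^2\qquad(u,v\in\mathbb R).\tag{1}
$$

### 3.2 KL-Regularized Contextual Bandits with Reward Feedback

In round $t$, the learner sees a fresh context $x_t\sim d$, draws $a_t\sim\pi_t(\cdot\mid x_t)$, and receives a reward $r_t\in[0,1]$. The policy $\pi_t$ is determined by the history $\mathcal H_{t-1}$, which includes any randomness used to break ties. The reward satisfies
$$
\mathbb E[r_t\mid\mathcal H_{t-1},x_t,a_t]=R^\star(x_t,a_t).
$$
The learner knows a finite class $\mathcal R$ of functions $\mathcal X\times\mathcal A\to[0,1]$.

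**Assumption 1 (Reward Realizability).** $R^\star\in\mathcal R$.

**Learning objective.** Fix a context and omit it from the notation. For $h:\mathcal A\to\mathbb R$, define the regularized value, the normalizing constant and the Gibbs policy by
$$
V_h(\pi):=\mathbb E_\pi h-\eta^{-1}\mathrm{KL}(\pi,\pi_{\rm ref}),\qquad
Z_h:=\mathbb E_{\rm ref}\,e^{\eta h},\qquad
\pi_h:=\frac{\pi_{\rm ref}\,e^{\eta h}}{Z_h}.
$$
Substituting $\eta h=\log(\pi_h/\pi_{\rm ref})+\log Z_h$ gives $\eta V_h(\pi)=\log Z_h-\mathrm{KL}(\pi,\pi_h)$. Hence $\pi_h$ is the unique maximizer of $V_h$, and
$$
V_h(\pi_h)-V_h(\pi)=\eta^{-1}\mathrm{KL}(\pi,\pi_h).\tag{2}
$$
If $h$ takes values in $[0,1]$, then
$$
1\le Z_h\le e^\eta,\qquad e^{-\eta}\pi_{\rm ref}\le\pi_h\le e^{\eta}\pi_{\rm ref}.\tag{3}
$$

The objective is $J_{\rm RF}(\pi):=\mathbb E_{x\sim d}\,V_{R^\star(x,\cdot)}(\pi(\cdot\mid x))$, which $\pi_{R^\star}$ maximizes. The regret is
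$$
\operatorname{Reg}_{\rm RF}(T):=\sum_{t=1}^T\bigl(J_{\rm RF}(\pi_{R^\star})-J_{\rm RF}(\pi_t)\bigr).
$$

### 3.3 KL-Regularized Contextual Bandits with Preference Feedback

Under PF, the learner draws two actions $a_t^1,a_t^2$ and observes a bit $y_t$. Given the history, the context and the actions, $y_t=1$ with probability $P^\star(x_t,a^1_t,a^2_t)$. Regret is charged to the policy $\pi_t$ of the first action.

#### 3.3.1 General Preference Model

The learner knows a finite class $\mathcal P$ of functions $\mathcal X\times\mathcal A^2\to[0,1]$. Each is reciprocal, meaning that $P(x,a,b)+P(x,b,a)=1$. A policy written in place of an action denotes an average over that policy.

**Assumption 2 (GP Realizability).** $P^\star\in\mathcal P$.

**Learning objective.** The first player maximizes, and the second minimizes,
$$
J_{\rm GP}(\pi,\pi'):=\mathbb E_{x\sim d}\bigl[P^\star(x,\pi,\pi')-\eta^{-1}\mathrm{KL}(\pi,\pi_{\rm ref})+\eta^{-1}\mathrm{KL}(\pi',\pi_{\rm ref})\bigr].
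$$
With any reciprocal $P$ in place of $P^\star$, this game has a unique Nash equilibrium, of the form $(\pi_P,\pi_P)$ (Munos et al., 2024; Ye et al., 2024). Since $\pi_P$ is a best response to itself, (2) shows that it is the Gibbs policy of $P(x,\cdot,\pi_P)$. Reciprocity gives $P(x,\pi,\pi)=\frac12$ for every $\pi$, so the game has value $\frac12$. The regret is
$$
\operatorname{Reg}_{\rm GP}(T):=\sum_{t=1}^T\Bigl(\tfrac12-\min_{\pi'}J_{\rm GP}(\pi_t,\pi')\Bigr).
$$

#### 3.3.2 Bradley–Terry Model

Let $\sigma(z):=1/(1+e^{-z})$ and $P_R(x,a,b):=\sigma(R(x,a)-R(x,b))$. In the BT model, $P^\star=P_{R^\star}$ and Assumption 1 holds. The regret $\operatorname{Reg}_{\rm BT}(T)$ is defined by the same formula as $\operatorname{Reg}_{\rm RF}(T)$.

## 4 KL-Regularized Contextual Bandits with Reward Feedback

**`RF-GS` Algorithm (WHW).** In round $t$, choose
$$
\widehat R_t\in\arg\min_{R\in\mathcal R}\sum_{i<t}\bigl(R(x_i,a_i)-r_i\bigr)^2
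$$
and play $\pi_t=\pi_{\widehat R_t}$. In particular, $\widehat R_1\in\mathcal R$ is arbitrary.

**Theorem 1 (Regret Bound for `RF-GS`).** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$
\operatorname{Reg}_{\rm RF}(T)\le8\eta e^{2\eta}\Bigl(1+(1+\log T)\log\frac{N_{\mathcal R}}\delta\Bigr).
$$

For $T\ge2$ the right side is at most $20\,\eta e^{2\eta}\log T\log(N_{\mathcal R}T/\delta)$. Thus Theorem 1 of WHW follows, for every $\eta>0$.

**Proof of Theorem 1.** Give each $R\in\mathcal R$ the deterministic *gap*
$$
G(R):=J_{\rm RF}(\pi_{R^\star})-J_{\rm RF}(\pi_R),
$$
so that $\operatorname{Reg}_{\rm RF}(T)=\sum_{t\le T}G(\widehat R_t)$. There are three steps. The first and third are stated as lemmas so that Section 5 can reuse them.

**Step 1: A large gap is visible under the reference policy.**

**Lemma 1 (Divergence of Gibbs Policies).** *If $f,h:\mathcal A\to\mathbb R$ are both at most $m$, then*
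$$
\mathrm{KL}(\pi_f,\pi_h)\le\frac{\eta^2e^{\eta m}}{2Z_f}\,\mathbb E_{\rm ref}\bigl[(h-f)^2\bigr].
$$

*Proof.* Since $\log z\le z-1$,
$$
\mathrm{KL}(\pi_f,\pi_h)=\log\frac{Z_h}{Z_f}-\eta\,\mathbb E_{\pi_f}[h-f]
\le\frac1{Z_f}\,\mathbb E_{\rm ref}\bigl[e^{\eta h}-e^{\eta f}-e^{\eta f}(\eta h-\eta f)\bigr].
$$
Now apply (1) with $u=\eta f$ and $v=\eta h$. ∎

Take $f=R(x,\cdot)$, $h=R^\star(x,\cdot)$ and $m=1$, and average over $x$. By (2) and $Z_f\ge1$,
$$
G(R)\le\tfrac12\eta e^\eta\,\|R-R^\star\|^2.\tag{4}
$$

**Step 2: Each candidate loses weight in proportion to its gap.** Fix $R\in\mathcal R$. With $R$ and $R^\star$ evaluated at $(x_t,a_t)$, put
$$
\Delta:=R-R^\star,\qquad
Y:=(R-r_t)^2-(R^\star-r_t)^2=\Delta\,(R+R^\star-2r_t),\qquad
\xi_t(R):=e^{-Y/8}.
$$
Then $|Y|\le1$, $Y^2\le4\Delta^2$ and $\mathbb E[Y\mid\mathcal H_{t-1},x_t,a_t]=\Delta^2$. Inequality (1) with $u=0$ and $v=-Y/8$ gives $\xi_t(R)\le1-Y/8+Y^2/64$. Hence
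$$
\mathbb E[\xi_t(R)\mid\mathcal H_{t-1},x_t,a_t]\le1-\Delta^2/16 .
$$
Average over $(x_t,a_t)$, using $\pi_t\ge e^{-\eta}\pi_{\rm ref}$ and then (4):
$$
\mathbb E[\xi_t(R)\mid\mathcal H_{t-1}]\le1-\frac{e^{-\eta}}{16}\|R-R^\star\|^2\le1-\frac{G(R)}{8\eta e^{2\eta}}.\tag{5}
$$
On the other hand, $\widehat R_t$ fits the past data at least as well as $R^\star\in\mathcal R$, so
$$
\prod_{i<t}\xi_i(\widehat R_t)\ge1.\tag{6}
$$

**Step 3: The selected candidate has a small gap.**

**Lemma 2 (From Shrinking Weights to Regret).** *Let $\mathcal F$ be finite, and let $G:\mathcal F\to[0,\infty)$ and $C>0$ be deterministic. Let $\xi_t(F)\ge0$ be $\mathcal H_t$-measurable, and let $\widehat F_t$ be random elements of $\mathcal F$. Suppose that, almost surely, for all $t\ge1$ and $F\in\mathcal F$,*
$$
\mathbb E[\xi_t(F)\mid\mathcal H_{t-1}]\le1-\frac{G(F)}C
\qquad\text{and}\qquad
\prod_{i<t}\xi_i(\widehat F_t)\ge1.\tag{7}
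$$
*Then, with probability at least $1-\delta$, we have $\sum_{t\le T}G(\widehat F_t)\le C\Lambda_T(\mathcal F,\delta)$ for all $T\ge1$.*

*Proof.* Since $e^s(1-s)\le1$, the process
$$
\Phi_t:=\sum_{F\in\mathcal F}e^{tG(F)/C}\prod_{i\le t}\xi_i(F)
$$
is a nonnegative supermartingale with $\Phi_0=N_{\mathcal F}$. By Ville's inequality (Appendix B), it stays below $N_{\mathcal F}/\delta$ forever with probability at least $1-\delta$. On this event, keeping only the term $F=\widehat F_t$ of $\Phi_{t-1}$ gives $e^{(t-1)G(\widehat F_t)/C}\le N_{\mathcal F}/\delta$. That is,
$$
G(\widehat F_t)\le\frac{C}{t-1}\log\frac{N_{\mathcal F}}\delta\qquad(t\ge2).
$$
Also $G(\widehat F_1)\le C$, because the expectation in (7) is nonnegative. Sum over $t$, using $\sum_{t=2}^T\frac1{t-1}\le1+\log T$. ∎

By (5) and (6), Lemma 2 applies with $C=8\eta e^{2\eta}$. This proves Theorem 1. ∎

**Comparison with Earlier Arguments.** Like WHW, we use a quadratic bound on the gap, the ratio bound (3) and a harmonic sum. What changes is the work needed to reach the $1/t$ rate.

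| Task | WHW | This proof |
|---|---|---|
| Bound the gap | Jacobian of the Gibbs map and the mean value theorem along a path of policies | $\log z\le z-1$ and (1) |
| Control the noise | Freedman's inequality with a random variance, then a quadratic inequality | (1) again |
| Link the two | Compare a random intermediate policy with each past policy, then average | One fixed norm in (4) and (5) |
| Cover all models and rounds | Union bounds over models and rounds, at levels $\delta/(2N_{\mathcal R}t^3)$ | One use of Ville's inequality |

The order of operations in Lemma 1 matters. A Bennett-type bound such as that of Liu (2026) controls the divergence by $(e^b-1-b)/b^2$ times a variance under $\pi_f$, where $b$ can be of order $\eta$. Passing from $\pi_f$ to $\pi_{\rm ref}$ afterwards costs a second exponential factor, which is too much for Theorem 1. Lemma 1 multiplies by the weight $e^{\eta f}$ before it bounds the Taylor remainder. A single factor $e^\eta$ then pays for both the remainder and the change of measure.

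## 5 KL-Regularized Contextual Bandits with Preference Feedback

**`ORLHF-GS` Algorithm (Wu et al., 2025, as stated by WHW).** In round $t$, compute a maximum likelihood estimate from the first $t-1$ comparisons; the first estimate is arbitrary. Under the GP model the estimate is $\widehat P_t\in\mathcal P$, and $\pi_t=\pi_{\widehat P_t}$. Under the BT model it is $\widehat R_t\in\mathcal R$, and $\pi_t=\pi_{\widehat R_t}$. Draw $a_t^1\sim\pi_t(\cdot\mid x_t)$ and $a_t^2\sim\pi_{\rm ref}(\cdot\mid x_t)$ independently.

In both models we verify (7) with $\xi_t$ equal to the square root of the likelihood ratio. Appendix A gives the details.

### 5.1 General Preference Model

**Theorem 2 (Regret Bound under the GP Model).** *Let Assumption 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, `ORLHF-GS` satisfies*
$$
\operatorname{Reg}_{\rm GP}(T)\le\eta e^{5\eta/2}\,\Lambda_T(\mathcal P,\delta).
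$$

This implies the dimension-independent bound $O(\eta e^{3\eta}\log T\log(N_{\mathcal P}T/\delta))$ in Theorem 2 of WHW. The exponent drops because an equilibrium policy beats itself with probability exactly $\frac12$. This improves the lower bound in (3) to $e^{-\eta/2}\pi_{\rm ref}$.

### 5.2 Bradley–Terry Model

**Theorem 3 (Regret Bound under the BT Model).** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, `ORLHF-GS` satisfies*
$$
\operatorname{Reg}_{\rm BT}(T)\le18\,\eta e^{2\eta}\,\Lambda_T(\mathcal R,\delta).
$$

This implies Theorem 3 of WHW. Comparisons determine the reward only up to a shift at each context, so, as in their proof, we center the error under $\pi_{\rm ref}$.

## 6 Conclusion

The eluder-dimension-free guarantee for greedy sampling comes down to the one-round inequality (5). One factor $e^\eta$ bounds a candidate's regret by its error under the reference policy. The other accounts for the share of the reference policy contained in every Gibbs policy. A single supermartingale turns this inequality into logarithmic regret, and the same reasoning covers both preference models. We do not claim that the exponents in $\eta$ are optimal.

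## Appendix A: Proofs for Section 5

For a preference function $P$, let $L_t(P)$ be $P(x_t,a_t^1,a_t^2)$ if $y_t=1$, and $1-P(x_t,a_t^1,a_t^2)$ otherwise. Almost surely $L_t(P^\star)>0$, so we may define
$$
\xi_t(P):=\sqrt{L_t(P)/L_t(P^\star)}.
$$
Under realizability, a maximum likelihood estimate satisfies the second condition in (7). The first will follow from Lemma 1 and a standard Hellinger estimate.

**Lemma 3 (One Comparison).** *If $\pi_t\ge\kappa\,\pi_{\rm ref}$ for a constant $\kappa>0$, then*
$$
\mathbb E[\xi_t(P)\mid\mathcal H_{t-1}]\le1-\frac\kappa2\|P-P^\star\|^2.
$$

*Proof.* Condition also on $(x_t,a_t^1,a_t^2)$. At this point write $P=\sin^2\alpha$ and $P^\star=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. The conditional mean of $\xi_t(P)$ is
$$
\sqrt{PP^\star}+\sqrt{(1-P)(1-P^\star)}=\cos(\alpha-\beta)\le1-\tfrac12\sin^2(\alpha-\beta)\le1-\tfrac12(P-P^\star)^2.
$$
The last step uses $P-P^\star=\sin(\alpha-\beta)\sin(\alpha+\beta)$. Now average over the context and the actions, using $\pi_t\ge\kappa\pi_{\rm ref}$. ∎

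### A.1 General Preference Model

**Proof of Theorem 2.** For $P\in\mathcal P$, let $G(P):=\frac12-\min_{\pi'}J_{\rm GP}(\pi_P,\pi')$. At a context $x$, put $f:=P(x,\cdot,\pi_P)$ and $h:=P^\star(x,\cdot,\pi_P)$. Both take values in $[0,1]$, and $\pi_P=\pi_f$.

Reciprocity gives $\mathbb E_{\pi_f}f=\mathbb E_{\pi_f}h=\frac12$ and $P^\star(x,\pi_f,\pi')=1-\mathbb E_{\pi'}h$. Therefore
$$
J_{\rm GP}(\pi_P,\pi')=\tfrac12+\mathbb E_{x\sim d}\bigl[V_h(\pi_f)-V_h(\pi')\bigr].
$$
By (2), $G(P)=\eta^{-1}\mathbb E_{x\sim d}\,\mathrm{KL}(\pi_f,\pi_h)$, an identity that WHW also use. By Jensen's inequality and (3),
$$
(h(a)-f(a))^2\le e^\eta\,\mathbb E_{b\sim\pi_{\rm ref}}\bigl[(P-P^\star)(x,a,b)^2\bigr].
$$
Lemma 1 with $m=1$ and $Z_f\ge1$ now gives
$$
G(P)\le\tfrac12\eta e^{2\eta}\|P-P^\star\|^2.
$$

Next, $f\ge0$ and Jensen's inequality give
$$
\frac{\pi_P}{\pi_{\rm ref}}\ge\frac1{Z_f}=\mathbb E_{\pi_f}e^{-\eta f}\ge e^{-\eta/2}.
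$$
This holds for every $P\in\mathcal P$, so Lemma 3 applies in every round with $\kappa=e^{-\eta/2}$. Hence (7) holds with $C=\eta e^{5\eta/2}$, and Lemma 2 finishes the proof. ∎

### A.2 Bradley–Terry Model

**Proof of Theorem 3.** Let $G(R)$ be as in Section 4, and set $\xi_t(R):=\xi_t(P_R)$. At a context $x$, put
$$
f:=R,\qquad h:=R^\star-\mathbb E_{\rm ref}R^\star+\mathbb E_{\rm ref}R,\qquad m:=1+\mathbb E_{\rm ref}R.
$$
Then $\pi_h=\pi_{R^\star}$ and $f,h\le m$. Jensen's inequality gives $Z_f\ge e^{\eta(m-1)}$. By (2) and Lemma 1,
$$
G(R)\le\tfrac12\eta e^\eta\,v,\qquad\text{where } v:=\mathbb E_{x\sim d}\operatorname{Var}_{a\sim\pi_{\rm ref}}\bigl[(R-R^\star)(x,a)\bigr].
$$
Reward differences lie in $[-1,1]$, where $\sigma'\ge e/(1+e)^2>\frac16$. The mean squared difference of two independent copies of a random variable is twice its variance. Therefore $\|P_R-P^\star\|^2\ge2v/36$, and
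$$
G(R)\le9\eta e^\eta\|P_R-P^\star\|^2.
$$
By (3), Lemma 3 applies with $\kappa=e^{-\eta}$. Hence (7) holds with $C=18\eta e^{2\eta}$, and Lemma 2 finishes the proof. ∎

## Appendix B: Auxiliary Lemma

**Lemma 4 (Ville, 1939).** *If $(\Phi_t)_{t\ge0}$ is a nonnegative supermartingale and $c>0$, then $\Pr(\Phi_t\ge c\text{ for some }t)\le\mathbb E[\Phi_0]/c$.*

*Proof.* Let $\tau$ be the first $t$ with $\Phi_t\ge c$. The stopped process is a nonnegative supermartingale, so $c\Pr(\tau\le n)\le\mathbb E[\Phi_{\min\{\tau,n\}}]\le\mathbb E[\Phi_0]$. Let $n\to\infty$. ∎
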